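# On the Accuracy of Bayes Error Bounds from Entropies with m-wise Interactions

Claude

*Autonomous unpublished manuscript*

## Summary

Horáček showed that, under a smooth approximation of one of the bounds, the quadratic entropy has the least average inaccuracy among f-entropies as an estimate of the posterior Bayes error. For $r$ classes its value is $(r-1)/(6r)$. An f-entropy is a sum of functions of single class probabilities. We study how far this value can be lowered when each summand may depend on $m$ class probabilities.

We construct strictly concave entropies $G_m$ of this kind with average inaccuracy exactly $(r-1)\xi_m/(2r)$, where $\xi_m$ is the smallest zero of a shifted Jacobi polynomial and is of order $1/m^2$. The first of them is the quadratic entropy, and the second replaces $1/6$ by $1/8$. In the limit $r\to\infty$, each $G_m$ is exactly optimal among concave $m$-wise indices that obey the replication principle of diversity measurement.

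Without concavity and replication only a constant factor can be gained when $r\ge 2(m^2+1)$. For all $r\ge 2m+2$, the least average inaccuracy is $m^{-2}\exp(-\Theta(m^2/r))$ up to constant factors, with or without concavity.

**Keywords:** generalized entropy, f-entropy, Bayes error, average inaccuracy, quadratic entropy, replication principle, Jacobi polynomials

## 1. Introduction

Let a random variable $X$ take $r\ge2$ values, called classes, and let $Z$ be an observation. We write $\Delta_r$ for the set of probability vectors of length $r$, $U_r$ for the uniform one, and $\rho=(r-1)/r$. The Bayes error of $p\in\Delta_r$ is $e(p)=1-\max_i p_i$. The posterior Bayes error and the conditional value of a function $H$ on $\Delta_r$ are

$$e_B(X|Z)=\mathsf E\,e(p(\cdot|Z)),\qquad H(X|Z)=\mathsf E\,H(p(\cdot|Z)).$$

Attainable bounds between these quantities go back to Fano [1] and Kovalevsky [2] for Shannon's entropy, and to Vajda and Vašek [3] for general entropies. Morales and Vajda [4] measured the mean distance between the bounds by the average inaccuracy. Their comparison of power entropies favoured the quadratic entropy $H_2(p)=1-\sum p_i^2$, and they also proposed alternative power entropies with generally tighter bounds. Horáček [5] proved that, after a smoothing of the lower bound, $H_2$ is the best of the f-entropies of Zvárová [6], with the value $\rho/6$.

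Later work includes the generalized Henze–Penrose bounds of Sekeh, Oselio and Hero [7], which coincide with the bounds given by $H_2$. Pinelis [8] found the exact bounds given by the pairwise sum $\sum_{i<j}|p_i-p_j|$. They are perfect for $r=2$, but their average inaccuracy tends to $1/2$ as $r\to\infty$. The Arimoto–Rényi entropies of large order give arbitrarily tight bounds (Sason and Verdú [9]), but they apply a nonlinear function to a sum over all classes.

We ask how many classes have to interact for a given accuracy. Theorem 1 gives concave entropies in which at most $m$ classes interact and whose average inaccuracy is below $5/m^2$ for every $r$. Theorem 2 shows that their limiting inaccuracy is the least possible under concavity and the replication principle. Theorems 3 and 4 treat the problem without these assumptions.

The closest related work concerns the cube rather than the simplex. Linial and Nisan [10] showed that intersections of about $\sqrt r$ events are needed to approximate the probability of a union of $r$ events. The exponential decay of the error beyond this threshold was found in [11, 12], and Matoba, Dimitriadis and Fleuret [13] approximated the maximum on the cube by maxima of subsets. Section 4 uses the polynomial techniques of [10–12]. The new points are the concave construction, whose accuracy does not deteriorate with $r$, its exact optimality in the sense of Theorem 2, and the resulting rates for the Bayes error.

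## 2. The m-wise entropies

A *criterion* is a bounded nonconstant Borel function on $\Delta_r$. It is *$m$-wise* if it is a finite sum of functions, each depending on at most $m$ of the coordinates $p_1,\dots,p_r$. An *entropy* is a symmetric concave criterion that vanishes at the vertices of $\Delta_r$. All f-entropies and all power entropies are 1-wise.

Let $p\otimes U_l$ arise from $p$ by splitting every class into $l$ equally probable classes. A *replicating index* is a symmetric Borel function $H:\bigcup_{r\ge1}\Delta_r\to[0,1]$ that vanishes on $\Delta_1$, is unchanged by appending zero coordinates, and satisfies

$$1-H(p\otimes U_l)=\frac{1-H(p)}{l},\qquad l=1,2,\dots \tag{1}$$

This is the replication principle for the effective number of classes $1/(1-H)$, cf. Hill [14]. Both $e$ and $H_2$ satisfy it. An index is called $m$-wise or concave if its restriction to every $\Delta_r$, $r\geq2$, is so.

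For $s,t\in[0,1]$ put

$$S_t(p)=\sum_i(p_i-t)_+,\qquad \tau_s(p)=\max_{A\ne\emptyset}\frac{\sum_{i\in A}p_i-s}{|A|},$$

where $A$ runs over sets of classes. The function $\tau_s$ is the smoothed largest probability that underlies the smooth min-entropy of Renner and Wolf [15]. It is convex in $p$ and has values in $[0,1]$. Since $S_t=\max_A\sum_{i\in A}(p_i-t)$, with the empty set allowed, we have

$$S_t(p)>s\iff \tau_s(p)>t. \tag{2}$$

Let $\Gamma_m$ be the set of polynomials $\gamma$ of degree at most $m+1$ with $\gamma(0)=\gamma'(0)=0$ and $\gamma(1)=1$. For $\gamma\in\Gamma_m$ define

$$H^\gamma(p)=1-\int_0^1\gamma'(S_t(p))\,dt .$$

The choice $\gamma(s)=s^2$ gives $H_2$.

**Lemma 1** *Let $\gamma\in\Gamma_m$ be nondecreasing on $[0,1]$. Then $H^\gamma$ is an $m$-wise replicating index. If $p_1\ge\dots\ge p_r$ and $s_k=\sum_{i\le k}(p_i-p_{k+1})$, then*

$$\big(e(p),H^\gamma(p)\big)=\sum_{k=1}^{r-1}\frac{\big(1-s_k,\;1-\gamma(s_k)\big)}{k(k+1)}. \tag{3}$$

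*If $\gamma$ is convex on $[0,1]$, then $H^\gamma$ is strictly concave.*

**Proof.** Put $p_{r+1}=0$, so that $0=s_0\le s_1\le\dots\le s_r=1$. On $[p_{k+1},p_k]$ the function $t\mapsto S_t$ decreases from $s_k$ to $s_{k-1}$ with slope $-k$. Hence

$$\int_0^{p_1}\gamma'(S_t)\,dt=\sum_{k=1}^r\frac{\gamma(s_k)-\gamma(s_{k-1})}{k}=\frac1r+\sum_{k=1}^{r-1}\frac{\gamma(s_k)}{k(k+1)}.$$

The left side equals $1-H^\gamma(p)$, because $\gamma'(S_t)=\gamma'(0)=0$ for $t\ge p_1$. The same computation with $s$ in place of $\gamma(s)$ gives $p_1$. The weights $1/(k(k+1))$ sum to $\rho$, so (3) follows. In particular $0\le H^\gamma\le1$, and $H^\gamma$ vanishes on $\Delta_1$.

Symmetry and invariance under appending zeros are clear, and (1) follows from $S_t(p\otimes U_l)=S_{lt}(p)$. The integrand $\gamma'(S_t)$ is a linear combination of products of at most $m$ factors $(p_i-t)_+$. The integral of each product depends on at most $m$ coordinates, so $H^\gamma$ is $m$-wise.

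Finally, $\gamma'(S_t)=\int_0^1\gamma''(s)\mathbf 1\{s<S_t\}\,ds$, and (2) gives

$$1-H^\gamma(p)=\int_0^1\gamma''(s)\,\tau_s(p)\,ds .$$

Thus $H^\gamma$ is concave when $\gamma$ is convex. In this case $\gamma$ is strictly convex, being a polynomial that is not affine. On each cell of $\Delta_r$ with a fixed ordering of the coordinates, $s_1,\dots,s_{r-1}$ are affine coordinates, so $H^\gamma$ is strictly concave there by (3). Every segment has a subsegment in one cell. Therefore $H^\gamma$ is affine on no segment, and it is strictly concave. ∎

We now choose $\gamma$. Let $\beta=1$ for odd $m$ and $\beta=2$ for even $m$. Let $R_m$ be the orthogonal polynomial of degree $\lceil m/2\rceil$ for the weight $(1-s)^\beta$ on $[0,1]$, i.e. the Jacobi polynomial $P^{(0,\beta)}_{\lceil m/2\rceil}(1-2s)$. Denote its smallest zero by $\xi_m$.

The zeros of $P_k^{(\alpha,\beta)}$ decrease in $\alpha$ and increase in $\beta$ [16, Theorem 6.21.1], and the largest zero of $P_k^{(1/2,1/2)}$ is $\cos(\pi/(k+1))$. If $\cos\theta_k$ is the largest zero of $P_k^{(0,\beta)}$, then $k\theta_k$ tends to the first positive zero $j_0=2.4048\ldots$ of the Bessel function $J_0$ [16, Theorem 8.1.2]. Consequently

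$$\xi_m\le\frac{\pi^2}{(m+2)^2},\qquad \lim_{m\to\infty}m^2\xi_m=j_0^2 . \tag{4}$$

The next lemma is a case of a classical extremal problem of Chebyshev [16, Section 7.72].

**Lemma 2** *Every $\gamma\in\Gamma_m$ that is convex on $[0,1]$ satisfies $\int_0^1(s-\gamma(s))\,ds\ge\xi_m/2$. Equality holds for the convex polynomial $\gamma_m\in\Gamma_m$ determined by*

$$\gamma_m''(s)=\mathrm{const}\cdot(1-s)^{\beta-1}\left(\frac{R_m(s)}{s-\xi_m}\right)^2 .$$

**Proof.** Integration by parts gives $\int_0^1(1-s)\gamma''\,ds=1$ and $2\int_0^1(s-\gamma)\,ds=\int_0^1s(1-s)\gamma''\,ds$. Hence

$$2\int_0^1(s-\gamma(s))\,ds-\xi_m=\int_0^1(s-\xi_m)\,\gamma''(s)\,(1-s)\,ds .$$

The polynomial $(s-\xi_m)\gamma''$ has degree at most $m$. It is integrated exactly against the weight $1-s$ by the Gauss rule with nodes at the zeros of $R_m$ if $m$ is odd, and by the Gauss–Radau rule with these nodes and the node $1$ if $m$ is even. Both rules have positive weights and nodes in $[\xi_m,1]$, so the integral is nonnegative. For $\gamma_m$ the polynomial vanishes at every node. ∎

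We define $G_m=H^{\gamma_m}$.

## 3. The average inaccuracy

Every finitely supported distribution on $\Delta_r$ is the law of $p(\cdot|Z)$ for some pair $(X,Z)$, with $Z$ uniform on $[0,1]$. The possible values of $(e_B(X|Z),H(X|Z))$ therefore form the set

$$K_r(H)=\operatorname{conv}\{(e(p),H(p)):p\in\Delta_r\}.$$

Let $e_B^-(h)$ and $e_B^+(h)$ be the endpoints of its section at height $h$. The average inaccuracy of [4, 5], taken without any approximation, and the maximal inaccuracy are

$$AI_r(e_B|H)=\frac{\int[e_B^+(h)-e_B^-(h)]\,dh}{\sup H-\inf H},\qquad MI_r(e_B|H)=\sup_h\,[e_B^+(h)-e_B^-(h)].$$

The numerator of $AI_r$ is the area of $K_r(H)$. The function $e_B^+-e_B^-$ is nonnegative and concave, so

$$\tfrac12 MI_r(e_B|H)\le AI_r(e_B|H)\le MI_r(e_B|H). \tag{5}$$

**Theorem 1** *For every $m\ge1$, $G_m$ is a strictly concave $m$-wise replicating index. For every $r\ge2$ it satisfies the attainable bounds*

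$$e_B\le G_m(X|Z)\le\rho\,[1-\gamma_m(1-e_B/\rho)],$$

*and*

$$AI_r(e_B|G_m)=\frac{r-1}{r}\cdot\frac{\xi_m}{2}.$$

**Proof.** The polynomial $\gamma_m$ is convex with $\gamma_m'(0)=0$, so Lemma 1 applies. By (3), $K_r(G_m)$ lies in the convex hull of the curve $\rho\,(1-s,1-\gamma_m(s))$, $s\in[0,1]$. The vector $s(1,0,\dots,0)+(1-s)U_r$ has $s_1=\dots=s_{r-1}=s$, so every point of the curve is attained. Thus $K_r(G_m)$ is the region between the curve and its chord, which gives the bounds. By Lemma 2 its area is $\rho^2\xi_m/2$, and the range of $G_m$ is $[0,\rho]$. ∎

For the lower bounds we use the following distributions. Let $d\ge2$, $nd\le r$ and $y\in\{0,1\}^n$. The vector $p(y)\in\Delta_r$ consists of $n$ blocks of length $d$, followed by zeros. The $i$-th block is $(1/n,0,\dots,0)$ if $y_i=1$, and $(1/(nd),\dots,1/(nd))$ if $y_i=0$. We apply to these vectors the symmetrization of Minsky and Papert [17].

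**Lemma 3** *If $H$ is $m$-wise, the average of $H(p(y))$ over all $y$ with $k$ ones is given, for $k=0,\dots,n$, by a polynomial in $k$ of degree at most $m$.*

**Proof.** Each summand of $H(p(y))$ depends on at most $m$ of the $y_i$. It is therefore a linear combination of products of $j\le m$ distinct variables $y_i$. The average of such a product is $\binom kj/\binom nj$. ∎

We also need three classical inequalities, due to the Markov brothers and Chebyshev [18]. Let $T_n$ be the Chebyshev polynomial. If $\deg P\le n$ and $|P|\le M$ on $[-1,1]$, then

$$\max_{[-1,1]}|P'|\le n^2M,\qquad \max_{[-1,1]}|P''|\le\frac{n^2(n^2-1)}3M,\qquad |P(x)|\le M\,T_n(|x|)\ \text{ for }|x|\ge1. \tag{6}$$

**Theorem 2** *Let $H$ be an $m$-wise replicating index.*

*(a) If $H$ is concave, then*

$$\liminf_{r\to\infty}AI_r(e_B|H)\ge\frac{\xi_m}2=\lim_{r\to\infty}AI_r(e_B|G_m).$$

*(b) Whether or not $H$ is concave, $\sup_r MI_r(e_B|H)\ge(m+1)^{-2}$. This is sharp: there is an $m$-wise replicating index $\hat G_m$, not necessarily concave, with $MI_r(e_B|\hat G_m)\le\rho\,(m+1)^{-2}$ for all $r\ge2$.*

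**Proof.** Put $C=1-H$ and

$$g_r(u)=C\Big(u,\frac{1-u}{r-1},\dots,\frac{1-u}{r-1}\Big),\qquad u\in[0,1].$$

We first show that there is $\gamma\in\Gamma_m$ such that $\gamma(u)$ is a limit point of the sequence $(g_r(u))_r$ for every rational $u\in(0,1)$.

Let $p^{n,d,k}$ be a vector $p(y)$ with $k$ ones in $y$. Up to a permutation and zeros, $p^{ln,d,lk}=p^{n,d,k}\otimes U_l$. By (1), the formula

$$c_d(k/n)=n\,C(p^{n,d,k})$$

therefore defines a function on the rationals of $[0,1]$, with $c_d(0)=1/d$ and $c_d(1)=1$. Any $m+2$ rationals have a common denominator, so by Lemma 3 the function $c_d$ agrees on them with a polynomial of degree at most $m$. Hence $c_d$ is a single such polynomial.

Let $u=k/n\in(0,1)$, let $k$ divide $d$, and put $r-1=(n-k)d/k$. Splitting each class of $(u,\frac{1-u}{r-1},\dots,\frac{1-u}{r-1})$ into $k$ classes gives the nonzero coordinates of $p^{n,d,k}$. Thus

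$$g_r(u)=k\,C(p^{n,d,k})=u\,c_d(u). \tag{7}$$

Let $d\to\infty$ through the factorials. Since $0\le g_r\le1$, formula (7) shows that $c_d(u)$ stays bounded at each rational $u\in(0,1)$. Interpolation at $m+1$ such points shows that the coefficients of $c_d$ stay bounded. A subsequence converges to a polynomial $c$ of degree at most $m$ with $c(0)=0$ and $c(1)=1$. By (7), $\gamma(u)=u\,c(u)$ has the required properties.

(a) The vector defining $g_{r+1}(u)$ is an average of permutations of the vector defining $g_r(u)$ with a zero appended. As $C$ is convex, $g_{r+1}\le g_r$. Each $g_r$ is convex, so the limit of $g_r$ is convex and hence continuous on $(0,1)$. It equals $\gamma$ at the rationals, and therefore on all of $(0,1)$. In particular $\gamma$ is convex.

By (1), $H(U_r)=\rho$. So $K_r(H)$ contains the segment from $(0,0)$ to $(\rho,\rho)$. It also contains the points $(1-u,1-g_r(u))$ for $u\in[1/r,1]$. The range of $H$ has length at most one. Bounded convergence and Lemma 2 now give

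$$AI_r(e_B|H)\ge\int_{1/r}^1(u-g_r(u))\,du\longrightarrow\int_0^1(u-\gamma(u))\,du\ge\frac{\xi_m}2 .$$

(b) Let $M=\sup_r MI_r(e_B|H)$. The sets $K_r(H)$ increase with $r$. Their union $K$ is convex, and its horizontal sections have length at most $M$. For $0<h<1$ the left endpoint $a(h)$ of the section is convex and the right endpoint $b(h)$ is concave. Since $b-M\le a$, some affine function $\lambda h+\kappa$ lies between $b-M$ and $a$. Hence $0\le x-\lambda h-\kappa\le M$ for all $(x,h)$ in the closure of $K$.

This closure contains the points $(1-u,1-\gamma(u))$, $u\in[0,1]$. So the polynomial

$$D(u)=1-u-\lambda(1-\gamma(u))-\kappa$$

maps $[0,1]$ into $[0,M]$. It has degree at most $m+1$, and $D'(0)=-1$. The first inequality of (6), rescaled and applied to $D-M/2$, gives $1\le(m+1)^2M$.

For sharpness let

$$Q(s)=\frac{1-T_{m+1}(1-2s)}{2(m+1)^2},\qquad \lambda=1-Q(1),\qquad \hat\gamma(s)=\frac{s-Q(s)}\lambda .$$

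On $[0,1]$ we have $0\le Q\le(m+1)^{-2}$ and $Q'\le Q'(0)=1$. Thus $\hat\gamma\in\Gamma_m$ is nondecreasing, and $\hat G_m=H^{\hat\gamma}$ is an $m$-wise replicating index. By (3),

$$e(p)-\lambda\hat G_m(p)=\rho(1-\lambda)-\sum_{k=1}^{r-1}\frac{Q(s_k)}{k(k+1)} .$$

The right side lies in a fixed interval of length $\rho(m+1)^{-2}$, and so does its expectation. ∎

## 4. The bounds without the replication principle

The next theorem assumes no concavity, symmetry or replication. It also applies when the conditional values of all $m$-wise criteria are used together.

**Theorem 3** *In each of the following cases there are pairs $(X,Z)$ and $(X',Z')$, with $X$ and $X'$ uniform on $r$ classes, such that $H(X|Z)=H(X'|Z')$ for every $m$-wise criterion $H$, while the posterior Bayes errors differ by at least $\delta$:*

*(a) $r\ge2(m^2+1)$ and $\delta=0.36\,(1-1/d)/(m^2+1)$, where $d=\lfloor r/(m^2+1)\rfloor$;*

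*(b) $m=1$, $r\ge4$ and $\delta=(1-1/\lfloor r/2\rfloor)/4$;*

*(c) $r\ge2m+2$ and $\delta=\exp(-11m^2/r)/(18m^2)$.*

*In each case, every $m$-wise criterion has $MI_r(e_B|H)\ge\delta$ and $AI_r(e_B|H)\ge\delta/2$.*

**Proof.** Suppose that $\sigma$ is a signed measure on $\{0,\dots,n\}$ with

$$\sigma(0)=1,\qquad \sum_k\sigma(k)P(k)=0\quad\text{whenever }\deg P\le m. \tag{8}$$

Write $\|\sigma\|=\sum_k|\sigma(k)|$. The positive and negative parts of $\sigma$ both have mass $\|\sigma\|/2$.

Let $nd\le r$. Draw $k$ from one of the two normalized parts, draw $y$ uniformly among the vectors with $k$ ones, and permute the coordinates of $p(y)$ uniformly at random. This gives two laws of the posterior vector, both with mean $U_r$. A criterion remains $m$-wise after a permutation of the coordinates. So by Lemma 3 and (8), every $m$-wise criterion has the same mean under both laws.

The largest coordinate of $p(y)$ is $1/(nd)$ if $k=0$ and $1/n$ otherwise. The two Bayes errors therefore differ by

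$$\frac{2(1-1/d)}{n\,\|\sigma\|}. \tag{9}$$

The last assertion of the theorem will follow from (5), and it remains to choose $\sigma$.

(a) Let $n=m^2+1$. We use the argument of Ehlich and Zeller [19]. Suppose that $\deg P\le m$ and $|P|\le1$ on $\{1,\dots,n\}$, and let $M=\max_{[1,n]}|P|$. The interval has length $m^2$, so (6) gives $|P''|\le4M/3$ on it. If $M>1$, the maximum is attained at an interior point, where $P'=0$. An integer lies within distance $1/2$ of this point, and Taylor's formula gives $M-1\le M/6$. Thus $M\le6/5$, and by (6)

$$|P(0)|\le\tfrac65\,T_m(1+2/m^2)=\tfrac65\cosh\big(2m\operatorname{arsinh}(1/m)\big)\le\tfrac65\cosh2<4.52 .$$

By the Hahn–Banach theorem there are numbers $\lambda_k$ with $\sum|\lambda_k|\le4.52$ such that $P(0)=\sum_{k=1}^n\lambda_kP(k)$ whenever $\deg P\le m$. Put $\sigma_m(0)=1$ and $\sigma_m(k)=-\lambda_k$. Then (8) holds and $\|\sigma_m\|\le5.52$. Since $2/5.52>0.36$, the claim follows from (9).

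(b) Take $n=2$, $\sigma=(1,-2,1)$ and $d=\lfloor r/2\rfloor$.

(c) Extend the notation by $\sigma_0=(1,-1)$, and put

$$\mu=\min\Big\{m,\Big\lfloor\frac r{4m+2}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac m{\mu+1}\Big\rfloor+1,\qquad n=L(\mu^2+1).$$

Then $m+1\le L(\mu+1)\le2m+1$. The polynomial $\sum_k\sigma_\mu(k)z^k$ has a zero of multiplicity at least $\mu+1$ at $z=1$. Hence the $L$-fold convolution $\sigma$ of $\sigma_\mu$ satisfies (8), and $\|\sigma\|\le6^L$.

If $\mu=0$, then $n=m+1$. If $\mu\ge1$, then $n\le L\mu(\mu+1)\le(2m+1)\mu$. In both cases $n\le\min\{r/2,3m^2\}$. Further, either $\mu=m$ and $L=1$, or $\mu+1>r/(6m)$. So $L\le1+6m^2/r$. With $d=2$, the quantity (9) is at least $6^{-6m^2/r}/(18m^2)$, and $6\ln6<11$. ∎

By (4) and part (a), no $m$-wise criterion improves the average inaccuracy of $G_m$ by more than an absolute constant factor when $r\ge2(m^2+1)$. When $r$ is much smaller than $m^2$, an exponential gain is possible, even for concave criteria.

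**Theorem 4** *Let $m\geq1$ and $r\ge2m+2$. Then*

$$\frac1{36m^2}\exp\Big(-\frac{11m^2}{r}\Big)\le\inf_H AI_r(e_B|H)\le\frac{400}{m^2}\exp\Big(-\frac{m^2}{100r}\Big),$$

*whether the infimum is taken over all $m$-wise criteria on $\Delta_r$ or only over the $m$-wise entropies.*

**Proof.** The lower bound is Theorem 3(c). If $m^2<400r$, then $G_m$ gives the upper bound, because $AI_r(e_B|G_m)<5/m^2$ and $5\exp(4)<400$.

Let $m^2\ge400r$, so that $m>800$. Let $L$ be the largest even integer not exceeding $m^2/(100r)$. Then $4\le L\le r$. Following the idea of [11], we construct a polynomial that vanishes at small positive integers and is damped at large ones. Put $l=\lceil2\sqrt{r/L}\,\rceil$ and

$$F(x)=\frac{r\,[1-T_l(1-2x/r)]}{2l^2x},\qquad V(x)=F(x)^{2L}\prod_{i=1}^L\Big(1-\frac xi\Big).$$

Here $F$ is a polynomial of degree $l-1$, with $F(0)=1$ and $0\le F(x)\le L/(4x)$ on $(0,r]$. Thus

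$$\deg V\le4\sqrt{rL}+L\le5\sqrt{rL}\le m/2,\qquad V(0)=1,\qquad V(1)=\dots=V(L)=0 .$$

For an integer $x\in(L,r]$, the product in $V$ equals $\binom{x-1}L\le(2.8x/L)^L$. So $0\le V(x)\le(0.175L/x)^L$, and

$$\sum_{x=1}^{r-1}(x+1)V(x)\le0.175^L\cdot2L\sum_{x>L}(L/x)^{L-1}\le4L\cdot0.175^L\le0.35^L\le\exp(-L).$$

Let $J$ be a random variable with $\mathsf P(J=j)=c\,jV(j-1)$ for $j=1,\dots,r$. The normalizing constant satisfies $c\le1$, so $\mathsf P(J\ge2)\le\exp(-L)$. Put $\mu=\lfloor m/2\rfloor-3$. Let $W$ be independent of $J$, with density $(1-s)\gamma_\mu''(s)$ on $[0,1]$. By the proof of Lemma 2, $\mathsf EW=\xi_\mu$. Define

$$C(p)=\mathsf E\max_{|A|=J}\frac1J\sum_{i\in A}\max\{p_i,\tau_W(p)\}.$$

This function is symmetric and convex. Order the coordinates decreasingly, so that the outer maximum is attained at $A=\{1,\dots,J\}$. We have $p_1-W\le\tau_W\le p_1$. Hence the variable under the expectation equals $p_1$ when $J=1$, and it always lies in $[p_1-W,p_1]$. It follows that

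$$0\le p_1-C(p)\le\xi_\mu\exp(-L). \tag{10}$$

To see that $C$ is $m$-wise, let $N_t=\sum_i\mathbf 1\{p_i>t\}$. By (2),

$$\frac1J\sum_{i\le J}\mathbf 1\{\max\{p_i,\tau_W\}>t\}=1-\mathbf 1\{W\ge S_t\}\,(1-N_t/J)_+ .$$

Integrating in $t$ and taking expectations, we obtain $C(p)=1-\int_0^1q(S_t)\,b(N_t)\,dt$, where

$$q(x)=\mathsf P(W\ge x),\qquad b(k)=c\sum_{j=k+1}^r(j-k)V(j-1).$$

On $[0,1]$, $q$ is a polynomial of degree at most $\mu+1$. On $\{0,\dots,r\}$, $b$ is a polynomial of degree at most $\deg V+2$. These degrees sum to at most $m$. Both $S_t$ and $N_t$ are sums of functions of single coordinates, so expanding the integrand shows that $C$ is $m$-wise.

Put $H=C(1,0,\dots,0)-C$. By (10), $e-H$ varies in an interval of length $\xi_\mu\exp(-L)<1/2$. In particular $H$ is nonconstant, so it is an $m$-wise entropy. Using (4), (5), $\mu+2\ge0.49m$ and $L\ge m^2/(100r)-2$, we get

$$AI_r(e_B|H)\le\xi_\mu\exp(-L)\le\frac{\pi^2\exp(2)}{(0.49m)^2}\exp\Big(-\frac{m^2}{100r}\Big)\le\frac{400}{m^2}\exp\Big(-\frac{m^2}{100r}\Big).\qquad ∎$$

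## 5. Conclusions

The value $\rho/6$ of [5] is the first term of a sequence of exact average inaccuracies.

| $m$ | $R_m(s)$, up to a factor | $AI_r(e_B\vert G_m)/\rho$ |
|---|---|---|
| 1 | $3s-1$ | $1/6\approx0.1667$ |
| 2 | $4s-1$ | $1/8=0.125$ |
| 3 | $10s^2-8s+1$ | $(4-\sqrt6)/20\approx0.0775$ |
| 4 | $15s^2-10s+1$ | $(5-\sqrt{10})/30\approx0.0613$ |

By (4), the last column is asymptotic to $j_0^2/(2m^2)\approx2.89/m^2$. We have $G_1=H_2$, and $\gamma_2(s)=(3s^2-s^3)/2$ gives, for $p_1\ge\dots\ge p_r$,

$$G_2(p)=1-\frac32\sum_ip_i^2+\frac12\sum_ip_i^3+\frac12\sum_{i<j}p_j^2(3p_i-p_j).$$

By Theorem 3(b), every criterion of the form $\sum_i\varphi_i(p_i)$ has average inaccuracy at least $1/16$ for $r=4,5$ and at least $1/12$ for $r\ge6$. For every $r\ge4$, the entropy $G_3$ is therefore strictly more accurate than all such criteria. These include all f-entropies and all power entropies. The same result shows that all conditional f-entropies together leave a worst-case gap in the Bayes error that tends to $1/4$ as $r\to\infty$. The quadratic entropy alone leaves the gap $\rho/4$.

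The exact optimality of $G_m$ is proved only among concave replicating indices and in the limit $r\to\infty$. For unrestricted $m$-wise criteria, Theorems 2(b) and 3(a) place the least maximal inaccuracy between $0.36/(m^2+1)$ and $1/(m+1)^2$ in this limit. We have not determined its exact value for $m\ge2$, and Theorem 4 does not cover $r<2m+2$.
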